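# Saving One Membership Query Saves All but Logarithmically Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many membership queries are needed to label $n$ given points, when the labels come from a known class $\mathcal H$ and the learner may query anywhere in the domain? Moshkov showed over twenty years ago that, for every infinite class, the answer is either linear in $n$ or lies between $\log n$ and $(\log n)^{1+o(1)}$. We close this gap. Every class falls into exactly one of three cases: (i) boundedly many queries suffice; (ii) $\Theta(\log n)$ queries are necessary and sufficient; or (iii) deterministic learners need $n$ queries and randomized learners need more than $n/20$. Quantitatively, if any $m+1$ points can be labeled with $m$ queries, then any $n$ points can be labeled with $O(m^{12}\log n)$ queries. It follows that PAC learning an infinite VC class from unlabeled data and membership queries costs either $\Theta(\log\frac1\varepsilon)$ or $\Theta(\frac1\varepsilon)$ queries. We also prove the gap between logarithmic and linear cost for every richer family of binary queries that keeps the VC dimension finite.

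**Keywords:** membership queries, active learning, decision trees, VC dimension

## 1. Introduction

In many learning problems unlabeled data are plentiful and labels are expensive. An active learner tries to label its whole data set, called the *pool*, by asking for a few labels and deducing the rest. If it can only ask about points of the pool, the possible savings are well understood (Hanneke and Yang, 2015), and for many classes there are none in the worst case. Halfspaces through the origin in $\mathbb R^3$ already force such a learner to query every point of some pools. The situation changes when the learner can synthesize its own query points, as in the membership query model of Angluin (1988). For the same halfspaces, $O(\log n)$ queries then label any pool of size $n$ (Meiser, 1993).

We ask which query complexities can occur in this model for an arbitrary class $\mathcal H\subseteq\{0,1\}^X$. Moshkov (2003, 2005) studied this question as the *global* depth of decision trees over infinite information systems. He proved that the depth is either linear in $n$, or is $\Omega(\log n)$ and $O((\log n)^{1+\delta})$ for every $\delta>0$. To our knowledge this "almost logarithmic" bound has not been improved (see also Moshkov, 2023), which leaves room for classes of complexity such as $\log n\log\log n$. We show that no such class exists.

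> **If one query can be saved on all pools of some size, then logarithmically many queries label any pool.**

The usual route to a logarithmic bound is to label a small random subsample and argue that the answers also determine a constant fraction of the pool. That argument uses geometric or algebraic control over the synthesized queries. An abstract class offers no such control, since the queries may be tailored to the subsample and reveal nothing about other points. Our proof therefore combines queries that were designed for *different* subsamples, and uses the minimax theorem to select them.

We count only queries and assume noiseless labels. Running time is not considered.

### 1.1 Contributions

**Evasiveness (Section 4).** We call a pool evasive if labeling it takes as many queries as it has points. The size $\mathrm{ev}(\mathcal H)$ of the largest evasive pool governs the query complexity of $\mathcal H$.

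**A trichotomy (Section 5).** We prove that $O(\mathrm{ev}(\mathcal H)^{12}\log n)$ deterministic queries label any $n$ points. For infinite classes the dependence on $n$ is optimal. When $\mathrm{ev}(\mathcal H)=\infty$, we prove that even randomized learners need more than $n/20$ queries.

**Inference from boundedly many queries (Section 6).** Our main technical result produces, for every pool, a query set of size independent of the pool whose answers determine a constant fraction of the labels, whatever the target is.

**PAC learning (Section 7).** For every infinite VC class, we determine the dependence on $\varepsilon$ of the number of membership queries needed to reach error $\varepsilon$ when unlabeled data are free.

**General queries (Section 8).** For any family of binary queries on which the class has finite VC dimension, a sublinear deterministic query bound implies a logarithmic one. This fails without the VC assumption.

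## 2. Related Work

The closest work is that of Moshkov (2003, 2005, 2023). In his terminology, concepts are elements of a universe and points are attributes. He identifies the almost logarithmic case by finite independence dimension, which is the VC dimension of $\mathcal H$, together with a decomposition condition. The separation between polylogarithmic and linear deterministic cost is thus due to him. Our Proposition 5 is a polylogarithmic bound of this kind, which we prove in order to track its dependence on $\mathrm{ev}(\mathcal H)$.

When queries are confined to the pool, the cost is controlled by extended teaching dimensions (Hegedüs, 1995) and by the star number (Hanneke and Yang, 2015). Sharp constants for that setting appear in the recent preprint arXiv:2612.49698. At the other extreme, Kulkarni, Mitter and Tsitsiklis (1993) allow arbitrary yes/no questions. Eisenberg and Rivest (1990) prove lower bounds for membership queries in a model without free unlabeled data. Kane, Lovett, Moran and Zhang (2017) introduce the inference dimension to analyze additional queries about pool points, such as comparisons. Hopkins, Kane, Lovett and Mahajan (2020) give nearly optimal membership query bounds for halfspaces.

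Theorem 4 is a form of the cutting lemma of computational geometry (Clarkson, 1987; Chazelle and Friedman, 1990). Chernikov, Galvin and Starchenko (2020) extend that lemma to distal structures, where cells are uniformly definable from boundedly many sample elements. We make no such assumption.

Combining minimax duality with sampling to get objects of constant size is a known technique. It appears in Alon and Kleitman (1992), in the compression schemes of Moran and Yehudayoff (2016), and in Bressan et al. (2024), who use it to turn weak approximations by decision trees into accurate ones of constant depth. We apply it twice, and the new step is a grouping of version spaces that lets the first application preserve probability mass.

## 3. Preliminaries and Notation

Let $X$ be any set and let $\mathcal H\subseteq\{0,1\}^X$ be nonempty. We write $\mathrm{vc}(\mathcal H)$ for its VC dimension. Its dual VC dimension $\mathrm{vc}^*(\mathcal H)$ is the VC dimension of the sets $\{h\in\mathcal H:h(x)=1\}$, $x\in X$. It satisfies $\mathrm{vc}^*(\mathcal H)<2^{\mathrm{vc}(\mathcal H)+1}$, and the same holds with the two exchanged (Assouad, 1983). Logarithms are in base 2.

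An *$m$-cell* is a set of the form $\{h\in\mathcal H: h(x_1)=y_1,\dots,h(x_j)=y_j\}$ with $j\le m$. A set $C\subseteq\mathcal H$ *determines* a point if all concepts in $C$ agree on it, and it determines a set of points if it determines each of them. The labels of $h$ on $Z\subseteq X$ determine $x$ if $\{h'\in\mathcal H:h'|_Z=h|_Z\}$ does. An *$(m,\tau)$-cover* of $S\subseteq X$ is a family of at most $\tau$ $m$-cells, each determining $S$, whose union is $\mathcal H$.

We use the minimax theorem for finite games and four standard facts. Let $\mathcal R$ be a set system of VC dimension at most $v\ge1$ on a countable ground set, let $P$ be a distribution on that set, and let $0<\eta<1$.

- **(F1)** $\mathcal R$ has at most $(j+1)^v$ traces on any $j$ elements (Sauer, 1972). Conversely, for $a\ge1$, a system with at most $(aj+1)^v$ traces on any $j$ elements, for all $j$, has VC dimension $O(v\log(2av))$.
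- **(F2)** Some set of $O(\frac v\eta\log\frac2\eta)$ elements meets every member of $\mathcal R$ of measure at least $\eta$ (Haussler and Welzl, 1987; Blumer et al., 1989).
- **(F3)** There is a multiset, of size bounded in terms of $v$ and $\eta$, in which the frequency of every member of $\mathcal R$ is within $\eta$ of its measure (Vapnik and Chervonenkis, 1971).
- **(F4)** $\mathcal R$ can be split into $(O(1)/\eta)^v$ groups such that $P(A\triangle A')\le\eta$ whenever $A,A'$ are in the same group (Haussler, 1995).

## 4. Pools and Evasiveness

A deterministic learner is a binary decision tree whose internal nodes query the target $h\in\mathcal H$ at points of $X$, and whose leaves hold outputs. A randomized learner is a distribution over countably many such trees. This includes every learner that tosses coins and halts almost surely.

**Definition 1 (Query complexity).** A *pool* is a finite set $S\subseteq X$. Let $D_{\mathcal H}(S)$ be the least depth of a tree that outputs $h|_S$ for every target $h\in\mathcal H$. Let $R_{\mathcal H}(S)$ be the least $q$ such that some randomized learner of depth at most $q$ outputs $h|_S$ with probability at least $2/3$ for every $h\in\mathcal H$. Let $D_{\mathcal H}(n)$ and $R_{\mathcal H}(n)$ be the maxima of these quantities over pools of at most $n$ points.

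The queries need not belong to $S$. Clearly $R_{\mathcal H}(S)\le D_{\mathcal H}(S)\le|S|$.

**Definition 2 (Evasiveness).** A pool $S$ is *evasive* if $D_{\mathcal H}(S)=|S|$. The *evasiveness number* $\mathrm{ev}(\mathcal H)$ is the supremum of the sizes of evasive pools.

Subsets of evasive pools are evasive, because $D_{\mathcal H}(S)\le D_{\mathcal H}(S')+|S\setminus S'|$ for $S'\subseteq S$. Shattered pools are evasive by counting leaves, so $\mathrm{vc}(\mathcal H)\le\mathrm{ev}(\mathcal H)$.

For thresholds on the line, binary search gives $\mathrm{ev}(\mathcal H)=2$. For intervals, including the empty one, every pool is evasive: if all answers are negative, an unqueried point could still be the only positive one. For halfspaces through the origin in a fixed dimension, Meiser's algorithm shows that $\mathrm{ev}(\mathcal H)$ is finite.

## 5. A Trichotomy for Membership Queries

**Theorem 3 (Query trichotomy).** *Every class $\mathcal H$ satisfies exactly one of the following.*

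1. *$\mathcal H$ is finite, and $D_{\mathcal H}(n)=O(1)$.*
2. *$\mathcal H$ is infinite, $\mathrm{ev}(\mathcal H)<\infty$, and both $D_{\mathcal H}(n)$ and $R_{\mathcal H}(n)$ are $\Theta(\log n)$.*
3. *$\mathrm{ev}(\mathcal H)=\infty$, and $D_{\mathcal H}(n)=n$ and $R_{\mathcal H}(n)>n/20$ for all $n\ge1$.*

*Moreover, $D_{\mathcal H}(n)=O(\mathrm{ev}(\mathcal H)^{12}\log n)$ for $n\ge2$, with an absolute implied constant.*

It is worth seeing why the upper bound does not follow directly from (F2). One would like to say that a cell which determines a random subsample determines most of the pool. This would hold if the sets of points left undetermined by cells formed a VC class, but they need not. Let the points be the vertices of a graph of minimum degree two, and let the concepts be the indicators of its edges. Then $\mathrm{vc}(\mathcal H)\le2$. Yet the cell $\{h:h(u)=1\}$ leaves exactly the neighbors of $u$ undetermined, and neighborhoods can have arbitrarily large VC dimension.

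The following theorem, proved in Section 6, overcomes this obstacle.

**Theorem 4 (Inference).** *There is an absolute constant $c$ with the following property. Let $d,d^*,m,r,\tau\ge1$ and $K\ge9$ be integers, put $\Lambda=K\tau dm$, and suppose that*
$$r\log K\ \ge\ c\,d^*m\log(r\Lambda).\tag{1}$$
*Let $\mathrm{vc}(\mathcal H)\le d$ and $\mathrm{vc}^*(\mathcal H)\le d^*$. Let $S$ be a pool in which every subset of at most $r$ points has an $(m,\tau)$-cover. Then there is a set $Z\subseteq X$ with $|Z|\le\Lambda^c$ such that, for every $h\in\mathcal H$, the labels of $h$ on $Z$ determine at least $|S|/(2K)$ points of $S$.*

We also need a preliminary upper bound and the randomized lower bound. They are proved in Appendices A and B.

**Proposition 5.** *Let $m,n\ge2$ and $\mathrm{ev}(\mathcal H)\le m$, and put $L=m^2(m+\log n)\log n$. Every pool of at most $n$ points has an $(m,2^{O(L)})$-cover, and $D_{\mathcal H}(n)=O(m^2L)$. The implied constants are absolute.*

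**Proposition 6.** *If $\mathrm{vc}(\mathcal H)<\infty$ and $R_{\mathcal H}(n_0)\le n_0/20$ for some $n_0\ge1$, then $\mathrm{ev}(\mathcal H)<\infty$.*

**Proof of Theorem 3.** We begin with the upper bound. If $\mathrm{ev}(\mathcal H)=0$ then $\mathcal H$ is a single concept, so assume $1\le\mathrm{ev}(\mathcal H)<\infty$. Set
$$m=\max\{2,\mathrm{ev}(\mathcal H)\},\qquad d=m,\qquad d^*=2^{m+1},\qquad K=9,\qquad r=2^{Am},$$
where $A$ is a positive integer. By Proposition 5, pools of at most $r$ points have $(m,\tau)$-covers with $\log\tau=O(A^2m^4)$. The right side of (1) is then $O(A^2m^52^m)$, so (1) holds when $A$ is a sufficiently large absolute constant.

Theorem 4 now gives, for every pool $S$, a set $Z$ of $2^{O(m^4)}$ points whose labels determine at least $|S|/18$ points of $S$. By Proposition 5, we can label $Z$ with
$$O\bigl(m^4(m+m^4)\,m^4\bigr)=O(m^{12})$$
queries. We remove the determined points from the pool and repeat. A pool of $n$ points is exhausted after $O(\log n)$ rounds, which proves the last claim of the theorem.

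If $\mathcal H$ is finite, then $|\mathcal H|-1$ queries identify the target. This gives case 1, and shows that cases 1 and 3 are disjoint.

Next, suppose that $\mathcal H$ has $N$ distinct restrictions to a pool $S$. Fix one concept for each restriction. A tree of depth $q$ is correct on at most $2^q$ of these concepts, so averaging gives
$$R_{\mathcal H}(S)\ge\log(2N/3).\tag{2}$$
Any $n+1$ distinct concepts are told apart by some $n$ points. Hence $R_{\mathcal H}(n)=\Omega(\log n)$ for infinite $\mathcal H$, which completes case 2.

Finally, let $\mathrm{ev}(\mathcal H)=\infty$. There are evasive pools of every size, so $D_{\mathcal H}(n)=n$. The bound $R_{\mathcal H}(n)>n/20$ follows from Proposition 6 when $\mathrm{vc}(\mathcal H)<\infty$, and from (2) with $N=2^n$ otherwise. ∎

## 6. Inference from Boundedly Many Queries

This section proves Theorem 4. We fix a prior on $\mathcal H$ and sort the cells into a bounded number of types, so that cells of one type nearly coincide under the prior. For each type, the minimax theorem gives two alternatives. Either a few of its cells jointly determine a constant fraction of the pool, or it is very unlikely that any of its cells determines a random subsample. A union bound then yields a type of the first kind with substantial prior mass. A second use of the minimax theorem removes the prior.

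The probability estimate comes from the double sampling argument of Vapnik and Chervonenkis (1971). A similar count underlies the fractional Helly theorem of Matoušek (2004).

**Lemma 7.** *Let $K\ge3$ and $r\ge1$ be integers. Let $\mathcal R$ be a set system on a finite probability space, with at most $\Pi$ traces on any $Kr$ or fewer elements. Suppose every member of $\mathcal R$ has measure at most $1/K$. Then the probability that some member contains all of $r$ independent draws is at most $2\Pi(3/K)^r$.*

**Proof.** Make $Kr$ independent draws. Let $E$ be the event that some member contains the first $r$. Let $E'$ be the event that some member contains the first $r$ and at most $3r$ draws in total.

Condition on the first $r$ draws and, if $E$ holds, fix a member containing them. In expectation it contains at most $r$ of the other draws, so with probability at least $1/2$ it contains at most $2r$ of them. Thus $\Pr(E)\le2\Pr(E')$.

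Now condition on the multiset of draws and order it uniformly at random. A trace containing at most $3r$ draws contains the first $r$ with probability at most $(3r/(Kr))^r$. Hence $\Pr(E')\le\Pi(3/K)^r$. ∎

**Proof of Theorem 4.** All implied constants are absolute. Points on which all concepts agree are determined for free. We may therefore discard them, and assume that $S$ is nonempty and that each of its points takes both labels.

For every $B\subseteq S$ with $|B|\le r$, fix an $(m,\tau)$-cover $\mathcal C_B$. Let $\mathcal C$ be the union of these families. Fix a description of each $C\in\mathcal C$ as a list of at most $m$ labeled points, and let $W$ consist of $S$ and all points in these lists. The set $W$ is finite and only labels on $W$ matter below. We identify concepts that agree on $W$, so that $\mathcal H$ is finite.

A *witness* for $x\in S$ is a pair $\omega=\{h,h'\}\subseteq\mathcal H$ with $h(x)\ne h'(x)$. A set $C\subseteq\mathcal H$ *breaks* $\omega$ if $\omega\not\subseteq C$. Thus $C$ determines $x$ exactly when it breaks every witness for $x$.

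*Step 1: sparsifying a distribution over cells.* Consider the sets $\{C\in\mathcal C: C\text{ breaks }\omega\}$, one for each pair $\omega$. Any $j$ cells involve at most $mj$ points, so by (F1) this system has at most $(mj+1)^{2d}$ traces on them. By (F1) and (F2), there is an integer $k=\Lambda^{O(1)}$ with the following property.

> $(\ast)$ For every $\mathcal G\subseteq\mathcal C$ and every distribution $\nu$ on $\mathcal G$, there are $C_1,\dots,C_k\in\mathcal G$ whose intersection breaks every pair that a cell drawn from $\nu$ breaks with probability at least $1/(2K)$.

Let $\mathcal F$ be the family of those intersections of $k$ cells of $\mathcal C$, with repetitions allowed, that determine at least $|S|/(2K)$ points of $S$. Steps 2–4 prove that
$$\text{for every distribution }P\text{ on }\mathcal H\text{ there is }F\in\mathcal F\text{ with }P(F)\ge\frac1{2\tau}.\tag{3}$$

*Step 2: types.* Fix $P$. By (F4) applied to the dual system, we can split $W$ into $\Lambda^{O(d^*)}$ groups such that any $x,x'$ in the same group satisfy
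$$\Pr_{h\sim P}\bigl(h(x)\ne h(x')\bigr)\le\frac1{2km\tau}.$$
Two cells of $\mathcal C$ have the same *type* if their descriptions coincide once each point is replaced by its group. There are $\Lambda^{O(d^*m)}$ types, and cells $C,C'$ of the same type satisfy
$$P(C\setminus C')\le\frac1{2k\tau}.\tag{4}$$

We view a type as a family $\mathcal G\subseteq\mathcal C$ and associate a finite zero-sum game with it. The maximizer chooses $C\in\mathcal G$. The minimizer chooses a witness $\omega_x$ for every $x\in S$. The payoff is the fraction of points $x\in S$ for which $C$ breaks $\omega_x$. Call $\mathcal G$ *strong* if the value of this game is at least $1/K$, and *weak* otherwise.

*Step 3: a subsample that no weak type determines.* Let $\mathcal G$ be weak. Draw $x$ uniformly from $S$, draw $(\omega_z)_{z\in S}$ independently from an optimal mixed strategy of the minimizer, and output $(x,\omega_x)$. Under this distribution, the set
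$$\{(x,\omega): C\text{ breaks }\omega\}$$
has measure less than $1/K$ for every $C\in\mathcal G$.

We count the traces of these sets. Any $Kr$ pairs involve at most $2Kr$ concepts, and by (F1) the points of $W$ cut out at most $(2Kr+1)^{d^*}$ subsets of those concepts. The trace of an $m$-cell is an intersection of at most $m$ such subsets or their complements. So we may take
$$\Pi=\bigl(2(2Kr+1)^{d^*}+1\bigr)^m=(Kr)^{O(d^*m)}.$$

Take $r$ independent draws $(x_i,\omega_i)$. A cell that determines $x_1,\dots,x_r$ breaks all the $\omega_i$. By Lemma 7 and $K\ge9$,
$$\Pr\bigl(\text{some }C\in\mathcal G\text{ determines }x_1,\dots,x_r\bigr)\le2\Pi\,(3/K)^r\le2\Pi\,K^{-r/2}.$$
The event on the left depends only on $(x_1,\dots,x_r)$. This tuple is uniform in $S^r$ for every $\mathcal G$, so we can take a union bound over the weak types. The total probability is at most
$$(r\Lambda)^{O(d^*m)}K^{-r/2},$$
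which is less than $1$ by (1) if $c$ is large enough. Hence there is a set $B\subseteq S$ with $|B|\le r$ that no cell of a weak type determines.

*Step 4: an intersection of large mass.* The family $\mathcal C_B$ covers $\mathcal H$, so it contains a cell $C_0$ with $P(C_0)\ge1/\tau$. Since $C_0$ determines $B$, its type $\mathcal G$ is strong. Let $\nu$ be an optimal mixed strategy of the maximizer, and put
$$p_x=\min_{\omega\text{ a witness for }x}\ \Pr_{C\sim\nu}(C\text{ breaks }\omega).$$
The minimizer can attain all these minima at once, so the average of $p_x$ over $S$ is at least $1/K$. As $p_x\le1$, at least $|S|/(2K)$ points have $p_x\ge1/(2K)$.

Let $F=C_1\cap\dots\cap C_k$ be given by $(\ast)$. It breaks every witness for each of these points, so $F\in\mathcal F$. All the $C_i$ have the type of $C_0$, and (4) gives
$$P(F)\ge P(C_0)-\sum_{i=1}^kP(C_0\setminus C_i)\ge\frac1{2\tau}.$$
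This proves (3).

*Step 5: removing the prior.* The family $\mathcal F$ is finite and does not depend on $P$. By (3) and the minimax theorem, there is a distribution on $\mathcal F$ under which the set $\{F\in\mathcal F:h\in F\}$ has measure at least $1/(2\tau)$ for every $h\in\mathcal H$. These sets have at most $(kmj+1)^d$ traces on any $j$ members of $\mathcal F$. By (F1) and (F2), some $\Lambda^{O(1)}$ members of $\mathcal F$ cover $\mathcal H$.

Let $Z$ be the set of points defining these members, so that $|Z|=\Lambda^{O(1)}$. Each $h\in\mathcal H$ lies in one of them, say $F$, and so does every concept that agrees with $h$ on $Z$. The labels of $h$ on $Z$ therefore determine every point that $F$ determines. ∎

## 7. PAC Learning with Membership Queries

Suppose now that the learner receives a finite unlabeled sample, as large as it wishes, from an unknown distribution $\mu$. It then makes membership queries and outputs a classifier. Let $Q_{\mathcal H}(\varepsilon)$ be the least number of queries with which some learner achieves error at most $\varepsilon$ with probability at least $2/3$, for every $\mu$ and every target in $\mathcal H$. Let $Q_{\mathcal H}(\varepsilon\mid\mu)$ be the same quantity for a fixed $\mu$ known to the learner. In this section we make the measurability assumptions that are customary for passive PAC learning.

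**Theorem 8 (PAC dichotomy).** *Let $\mathcal H$ be an infinite class of finite VC dimension.*

1. *If $\mathrm{ev}(\mathcal H)<\infty$, then $Q_{\mathcal H}(\varepsilon)=\Theta(\log\frac1\varepsilon)$.*
2. *If $\mathrm{ev}(\mathcal H)=\infty$, then $Q_{\mathcal H}(\varepsilon)=\Theta(\frac1\varepsilon)$. Moreover, for every function $f(\varepsilon)=o(1/\varepsilon)$ there is a distribution $\mu$ such that $Q_{\mathcal H}(\varepsilon\mid\mu)>f(\varepsilon)$ for arbitrarily small $\varepsilon$.*

So any common rate that beats passive learning can be upgraded to a uniform logarithmic rate, even if it only holds below an accuracy threshold that depends on $\mu$.

**Proof.** Passive learning with confidence $2/3$ needs $O(\mathrm{vc}(\mathcal H)/\varepsilon)$ labeled examples (Hanneke, 2016). Treating an unlabeled sample of this size as a pool gives
$$Q_{\mathcal H}(\varepsilon)\le D_{\mathcal H}\bigl(O(\mathrm{vc}(\mathcal H)/\varepsilon)\bigr).$$

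Conversely, suppose $\mu$ has countable support and gives mass greater than $\varepsilon$ to each point of a pool $S$. A classifier of error at most $\varepsilon$ is then correct on all of $S$. The unlabeled sample is independent of the target and can be viewed as internal randomness. Hence
$$Q_{\mathcal H}(\varepsilon\mid\mu)\ge R_{\mathcal H}(S).\tag{5}$$
Uniform distributions on pools give $Q_{\mathcal H}(\varepsilon)\ge R_{\mathcal H}(\lceil1/\varepsilon\rceil-1)$. Both rates now follow from Theorem 3.

For the last claim we mix hard distributions, as in Bressan et al. (2024). For each $j\ge1$, choose $n_j$ so large that $\varepsilon_j=2^{-j}/(n_j+1)$ satisfies $f(\varepsilon_j)\le n_j/20$. This is possible because $\varepsilon f(\varepsilon)\to0$. Theorem 3 gives a pool $S_j$ of at most $n_j$ points with $R_{\mathcal H}(S_j)>n_j/20$. Let $\mu=\sum_j2^{-j}\,\mathrm{Unif}(S_j)$. Each point of $S_j$ has mass greater than $\varepsilon_j$, so (5) gives $Q_{\mathcal H}(\varepsilon_j\mid\mu)>f(\varepsilon_j)$ for all $j$. ∎

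## 8. General Queries

A learner may have access to questions, such as comparisons or group tests, that never occur as data points. To model this, let $X$ be the set of all permitted binary queries and let $X_0\subseteq X$ be the set of data points. A concept specifies its answer to every query. Let $D_{\mathcal H}(n\mid X_0)$ be the maximum of $D_{\mathcal H}(S)$ over pools $S\subseteq X_0$ of at most $n$ points. Saving one query is no longer enough, but saving a sufficiently large constant factor is.

**Theorem 9 (Dichotomy for general queries).** *Let $\mathrm{vc}(\mathcal H)<\infty$, let $d^*=\max\{1,\mathrm{vc}^*(\mathcal H)\}$, and let $c$ be the constant of Theorem 4. For every $X_0\subseteq X$, exactly one of the following holds.*

1. *$D_{\mathcal H}(n\mid X_0)=O(\log n)$.*
2. *$D_{\mathcal H}(n\mid X_0)>n/(2cd^*)$ for all $n\ge1$.*

**Proof.** The two cases are incompatible. Suppose the second fails, so that $m=D_{\mathcal H}(r\mid X_0)\le r/(2cd^*)$ for some $r\ge1$. If $m=0$, all concepts agree on $X_0$ and we are done. Otherwise, the leaves of an optimal tree give an $(m,\tau)$-cover, with $\tau=2^m$, of any $r$ or fewer points of $X_0$.

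Put $d=\max\{1,\mathrm{vc}(\mathcal H)\}$ and $K=\max\{9,r\tau dm\}$. Then $r\Lambda\le K^2$, so (1) holds. By Theorem 4, at most $\Lambda^c$ queries determine a $1/(2K)$ fraction of any pool in $X_0$. Neither $K$ nor $\Lambda$ depends on the pool, and $O(K\log n)$ repetitions label all of it. ∎

Group testing shows that the theorem is tight in two respects. Let $X$ be a family of finite nonempty sets of positive integers, containing the family $X_0$ of all singletons. Let $\mathcal H=\{h_0,h_1,\dots\}$, where $h_i(A)=1$ if and only if $i\in A$. When the target is $h_0$, the queried sets must cover the pool.

- If $X$ consists of all sets of size at most $a$, then $d^*=a$ and $n/a\le D_{\mathcal H}(n\mid X_0)\le\lceil n/a\rceil+a$. So the factor $1/d^*$ is optimal up to a constant.
- If $X$ consists of all $A$ with $|A|^2\le\min A$, then $D_{\mathcal H}(n\mid X_0)=\Theta(\sqrt n)$. Covering $\{1,\dots,n\}$ takes at least $\sqrt n$ queries. Conversely, any sorted pool splits into $O(\sqrt n)$ permitted groups, by giving size $\lfloor\sqrt i\rfloor$ to a group that starts at position $i$. A positive group can then be searched one element at a time. So the VC assumption cannot be dropped.

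We leave open whether Theorem 9 extends to randomized learners, and what the best exponent of $\mathrm{ev}(\mathcal H)$ in Theorem 3 is.

## Appendix A. A Polylogarithmic Bound

**Proof of Proposition 5.** Call a labeling of a set of points *locally consistent* if, on any $m+1$ or fewer of those points, it agrees with some concept of $\mathcal H$. Since $\mathrm{vc}(\mathcal H)\le m$, the locally consistent labelings of any set form a class of VC dimension at most $m$.

Fix a pool $S$ with $|S|\le n$. We build a rooted tree whose nodes are pools, with root $S$. A node $U$ with $|U|\le m$ is terminal. Otherwise, split $U$ into $\lfloor|U|/(m+1)\rfloor$ blocks of size $m+1$ and a remainder. No block is evasive, so for each block we can fix a decision tree of depth at most $m$ that labels it. Let $W_U$ consist of $U$ and all points queried anywhere in these decision trees. Then $|W_U|\le2^mn$.

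For each locally consistent labeling $g$ of $W_U$, give $U$ a child $U_g$. It consists of the remainder and the points that the block trees query when answered according to $g$. Each block saves a point, so
$$|U_g|\le\Bigl(1-\frac1{2m+2}\Bigr)|U|.$$

We claim that every $h\in\mathcal H$ that agrees with $g$ on $U_g$ agrees with $g$ on $U$. This is clear on the remainder. Let $x$ lie in a block. By local consistency, some $h'\in\mathcal H$ agrees with $g$ on $x$ and on the at most $m$ queries along the path of $g$ in that block's tree. Both $h$ and $h'$ follow this path, so $h(x)=h'(x)=g(x)$, as claimed.

By (F1), each node has at most $(2^mn+1)^m$ children. The height is $O(m\log n)$, so there are $2^{O(L)}$ nodes. Let $W$ be the union of $S$ and all the sets $W_U$, so that $|W|=2^{O(L)}$.

Given a locally consistent labeling $g$ of $W$, descend from the root according to the restrictions of $g$. We reach a terminal node $U(g)$ of at most $m$ points, and by the claim,
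$$\text{every }h\in\mathcal H\text{ that agrees with }g\text{ on }U(g)\text{ agrees with }g\text{ on }S.\tag{6}$$
Taking $g=h|_W$ shows that each $h\in\mathcal H$ lies in an $m$-cell that determines $S$ and is defined by a labeling of a terminal node. There are $2^{O(L)}$ such cells, which gives the cover.

For the query bound we use a halving strategy. Let $V$ be the set of restrictions of concepts to $W$ that agree with the answers so far. Initially $\log|V|=O(mL)$ by (F1). Repeat the following.

- If some $x\in W$ receives each label from at least a $1/(m+1)$ fraction of $V$, query $x$. This multiplies $|V|$ by at most $1-1/(m+1)$.
- Otherwise, the majority labeling $g$ of $W$ is locally consistent, by a union bound. Query the points of $U(g)$. If all answers agree with $g$, output $g|_S$, which is correct by (6). If not, $|V|$ is multiplied by less than $1/(m+1)$.

The set $V$ never becomes empty. So there are $O(m^2L)$ steps of the first kind, each costing one query, and $O(mL)$ steps of the second kind, each costing at most $m$. ∎

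## Appendix B. Randomized Learners

**Proof of Proposition 6.** Let $d=\mathrm{vc}(\mathcal H)$ and $q=R_{\mathcal H}(n_0)\le n_0/20$. If $q=0$ then $\mathcal H$ is a single concept, so assume $q\ge1$. We turn the randomized learner into a test, amplify the test, and use it to save queries deterministically.

*Step 1: a test with bounded support.* Let $B$ be a nonempty pool of at most $n_0$ points, and fix a randomized learner of depth at most $q$ for it. For each $h\in\mathcal H$, consider the set of its trees that are correct on $h$. For any $j$ trees, membership in this set depends only on the labels of $h$ on at most $j2^q+n_0$ points. By (F1), these sets form a system whose VC dimension is bounded in terms of $d$ and $n_0$.

By (F3) with $\eta=1/15$, there is a list of trees, of length bounded in terms of $d$ and $n_0$, in which at least a $3/5$ fraction is correct on each $h\in\mathcal H$. Let $A(B)$ consist of $B$ and all points queried by these trees. Its size is also bounded in terms of $d$ and $n_0$.

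For $h\in\mathcal H$, define a distribution $\nu_{B,h}$ on $A(B)$ as follows. Choose a tree from the list and an index $i\in\{1,\dots,q\}$, both uniformly. Output the $i$-th query on the path of $h$, or a fixed point of $B$ if the path is shorter.

If $h'$ differs from $h$ on $B$, then at least a $1/5$ fraction of the list is correct on both. In each such tree their paths diverge. Hence
$$\Pr_{x\sim\nu_{B,h}}\bigl(h'(x)\ne h(x)\bigr)\ge\frac1{5q}\ge\frac4{n_0}.\tag{7}$$

*Step 2: amplification.* For fixed $h$, the sets $\{x:h'(x)\ne h(x)\}$, $h'\in\mathcal H$, have VC dimension $d$. Let $m$ be the size bound given by (F2) for VC dimension $d$ and $\eta=1/n_0$. Choose an integer $J\ge0$ such that $b=2^Jn_0>m$.

Given a nonempty pool $U_0$ of at most $b$ points, define
$$U_{j+1}=\bigcup\{A(B): B\subseteq U_j,\ 1\le|B|\le n_0\}.$$
Then $|U_J|\le t$ for some $t$ that depends only on $d$ and $n_0$.

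Fix $h$, and call $h'\in\mathcal H$ a *rival* if it differs from $h$ on $U_0$. We show by induction on $j\le J$ that there is a distribution $\nu_j$ on $U_j$ under which every rival disagrees with $h$ with probability at least $\gamma_j=2^j/b$.

Take $\nu_0$ uniform on $U_0$. For $j<J$, obtain $\nu_{j+1}$ by forming $B$ from $n_0$ independent draws from $\nu_j$ and then drawing from $\nu_{B,h}$. Since $\gamma_jn_0\le1$, a rival differs from $h$ on $B$ with probability at least
$$1-(1-\gamma_j)^{n_0}\ge\gamma_jn_0/2.$$
By (7), it disagrees with $h$ under $\nu_{j+1}$ with probability at least $2\gamma_j$. This completes the induction.

As $\gamma_J=1/n_0$, (F2) gives at most $m$ points of $U_J$ such that every rival differs from $h$ on one of them. Call these points the *certificate* of $h$. The set $U_J$ does not depend on $h$.

*Step 3: a deterministic saving.* Split a pool of $b\ell$ points into $\ell$ blocks of size $b$, and form the set $U_J$ for each block. Let $V$ be the set of restrictions of concepts to the union of these sets that agree with the answers so far. Initially $|V|\le(t\ell+1)^d$.

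Process the blocks in turn. For the current block, choose a concept $h$ whose restriction to $U_J$ is the most frequent one in $V$, and query its certificate. If all answers agree with $h$, the target is not a rival of $h$, so the block is labeled. Otherwise at least a $2^{-t}$ fraction of $V$ is eliminated, and we try again.

Over all blocks there are at most $2^td\ln(t\ell+1)$ failed attempts. The total number of queries is therefore at most
$$m\bigl(\ell+2^td\ln(t\ell+1)\bigr).$$
Since $m<b$, this is less than $b\ell$ for large $\ell$. No pool of that size is evasive, and so $\mathrm{ev}(\mathcal H)<\infty$. ∎
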